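# Mining Deviants in Univariate Data Streams: A Shorter Proof

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Deviants are the points of a time series that are best stored on their own when the rest is summarized by a histogram. Consider a univariate stream of $n$ integers of $O(\log n)$ bits, a budget of $k$ buckets plus deviants, and $0<\epsilon\le1$. Muthukrishnan, Shah and Vitter showed that the least squared error can be approximated within $1+\epsilon$ in one pass, storing $O(k^3\log n/\epsilon)$ numbers and spending $O(k^4\log n/\epsilon)$ arithmetic operations per item.

We give a short, self-contained proof of this theorem. The algorithm keeps the most recent histogram of each size and rounded error, and one induction proves it correct. The argument also gives their bounds for separate bucket and deviant budgets. For the joint budget, an optional change lowers the time per item to $O(k^3\log n/\epsilon)$.

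## 1 Introduction

A histogram compresses a time series by cutting it into buckets and recording the mean of each. A single stray value can spoil a bucket, so it may pay to record a few values separately. Jagadish et al [5] named these values *deviants* and proposed them as a notion of outlier. Finding them on a stream is delicate, because later items can change both the best buckets and the best deviants within a bucket.

Muthukrishnan, Shah and Vitter [7, Theorem 2] gave a one-pass approximation scheme for this problem. Theirs is the only proof of that theorem that we know. It adapts the histogram method of Guha, Koudas and Shim [2, 3], which Tatti [10] later made strongly polynomial for stored sequences.

The proof in [7] has several stages. An exchange argument describes the optimal deviants of a bucket. An exact dynamic program expresses the optimum for each prefix and budget. Its table is thinned to lists of breakpoints, which obey a two-sided spacing condition maintained by a moving benchmark. Finally, an induction brackets an optimal boundary between two breakpoints, and uses the monotonicity of both the prefix optimum and the bucket optimum.

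We file histograms in a table under their size and rounded error, and let a newer histogram overwrite an older one. Overwriting is harmless: the cell keeps its size and rounded error, and fewer items remain to be covered. We can therefore compare the table directly with an arbitrary fixed histogram, one bucket at a time. The exact dynamic program, the monotonicity of its values, the spacing condition and the bracketing all disappear. A single inequality replaces both the description of optimal deviants and the monotonicity of the bucket optimum.

Our contributions are as follows. All of them concern univariate streams of $O(\log n)$-bit integers, with $0<\epsilon\le 1$ and unit-cost arithmetic.

- We reprove the main theorem of [7] with the same approximation factor, space and time per item (Theorem 2).
- We obtain from the same argument the bounds of [7, Theorem 3], where buckets and deviants have separate budgets (Theorem 3).
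- We lower the time per item in the main theorem by a factor of $k$ (Theorem 4). In [7] this speed is reached only for a surrogate objective, based on pseudo-deviants.

Our algorithm is a close relative of the one in [7], and its ingredients are known. Thinning errors geometrically and moving boundaries to the right come from [2]. Remembering the extreme values of a bucket comes from [1, 7], and has an older counterpart in univariate least trimmed squares [8]. Fixing a center and keeping the points nearest to it is the concentration step of [9]. Keeping one dominant state per rounded value is the method of Ibarra and Kim [4], treated in general by Woeginger [11]. What we add is an arrangement of these ideas that needs less proof.

### 1.1 Map.

Section 2 fixes the model and the problems. Sections 3.1–3.4 contain the whole proof of the main theorem, and Section 3.5 treats separate budgets. Section 4 gives the faster variant, and Section 5 concludes. No proof relies on a cited result.

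## 2 Models and Problem Formulations

### 2.1 Streams.

The stream consists of integers $v_1,\dots,v_n$ with $|v_i|\le R=n^{O(1)}$. Neither $n$ nor $R$ need be known in advance. As in [7], space counts stored numbers, and an arithmetic operation or comparison takes unit time. Throughout, $n\ge2$, $k\ge1$ and $0<\epsilon\le1$.

For a nonempty multiset $Y$ of values, let
$$VAR(Y)=\min_h\sum_{v\in Y}(v-h)^2=\sum_{v\in Y}v^2-\frac1{|Y|}\Big(\sum_{v\in Y}v\Big)^2. \tag{1}$$
The minimum is attained at the mean of $Y$. We put $VAR(\emptyset)=0$.

### 2.2 Deviant Histogramming.

A *histogram* of $v_1,\dots,v_t$ cuts this sequence into nonempty contiguous *buckets* and marks some items as *deviants*. Its *size* is the number of buckets plus the number of deviants. The *error* of a bucket is $VAR$ of its unmarked values, and the error of the histogram is the sum over its buckets. The empty prefix has the empty histogram, of size and error $0$.

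A histogram of size $p$ is stored as $O(p)$ numbers: the boundaries, the bucket means, and the deviants with their positions.

**Problem 1 Optimal Deviant Histogram (ODH).** *Among histograms of size at most $k$, find one of least error.*

**Problem 2 k Deviant Histogram (kDH).** *Among histograms with at most $b$ buckets and at most $k$ deviants, find one of least error.*

In [7] the deviants are deleted before the buckets are formed, and the budget is spent in full. This makes no difference. A deviant can be attached to an adjacent or surrounding bucket, a bucket containing only deviants can be dropped, and further cuts or marks never increase the error.

## 3 Univariate Deviant Histogram Problem

We first say what is remembered about an unfinished bucket. The algorithm, its correctness and its cost follow in that order.

### 3.1 Data Structure for a Bucket.

For a block $X$ of items and $l+u\le|X|$, let $X[l,u]$ be what remains after deleting its $l$ smallest and $u$ largest items. Ties are broken by position.

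The *summary* of $X$ consists of its length, its sum, its sum of squares, and a sorted list of its $k$ smallest and $k$ largest items with their positions. If $|X|\le2k$, the list holds all of $X$.

To append an item, update the three totals and insert the item into the list. If the list now has $2k+1$ entries, delete the middle one. Then recompute the partial sums of values and of squares from both ends of the list. This takes $O(k)$ time and space. By (1), any $VAR(X[l,u])$ with $l,u\le k$ is then available in constant time.

### 3.2 The Algorithm.

Let $\delta=1/\lceil 2k/\epsilon\rceil$, so that $(1+\delta)^k\le\exp(\epsilon/2)\le1+\epsilon$. The *grid* consists of $0$ and the points that cut each interval $[2^j,2^{j+1}]$, $j\in\mathbb Z$, into $1/\delta$ equal parts, endpoints included. For $x\ge0$, let $\langle x\rangle$ be $x$ rounded up to the grid. Then $x\le\langle x\rangle\le(1+\delta)x$.

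The table has a cell $(q,c)$ for each size $q\le k$ and grid point $c$. We call $c$ the *label* of the cell. Only occupied cells are stored. An occupied cell holds a histogram of some prefix of the stream, and the summary of its *tail*, the block of items read since the end of that prefix. At the end of round $0$ only $(0,0)$ is occupied, with the empty histogram and an empty tail.

Round $t$ processes $v_t$ as follows.

1. Append $v_t$ to every tail.

2. Each occupied cell $(q,c)$, with tail $X$, makes an *offer* for all $l,u\ge0$ with $l+u\le|X|$ and $q+l+u+1\le k$. The offer is the cell's histogram followed by the bucket $X$, with the $l$ smallest and $u$ largest items of $X$ marked. Its size is $q+l+u+1$, and its *price* is $c+VAR(X[l,u])$.

3. For each size $p$ that was offered, choose a cheapest offer of that size, say of price $x$. Put it in the cell $(p,\langle x\rangle)$ with an empty tail, overwriting whatever was there. These writes are simultaneous.

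The answer for $v_1,\dots,v_t$ is the cheapest of the offers chosen in step 3.

### 3.3 Correctness.

**Theorem 1** *Let $t\ge1$. If $v_1,\dots,v_t$ has a histogram with $m$ buckets, size $p\le k$ and error $e$, then round $t$ makes an offer of size at most $p$ and price at most $(1+\delta)^{m-1}e$.*

**Proof :** We use induction on $m$. Let the last bucket $B=(v_{s+1},\dots,v_t)$ have $d$ deviants and error $e_B$. Let $h$ be the mean of its unmarked values, or $0$ if there are none.

At the end of round $s$, some cell $(q,c)$ has an empty tail and satisfies
$$q\le p-d-1,\qquad c\le(1+\delta)^{m-1}(e-e_B).$$
For $m=1$ this is the cell $(0,0)$. For $m>1$, apply the induction hypothesis to the first $m-1$ buckets. Step 3 chooses an offer of the same size that is no dearer, and rounding its price costs one more factor $1+\delta$.

Overwriting a cell empties its tail. So, however often $(q,c)$ has since been overwritten, its tail $X$ in step 2 of round $t$ is a suffix of $B$.

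Delete from $X$ an item farthest from $h$, and do this $\min(d,|X|)$ times. Each time we can take the smallest or the largest remaining item, so the result is some $X[l,u]$ with $l+u\le d$. It consists of the items of $X$ nearest to $h$, and $X$ has at least that many unmarked items. Hence
$$VAR(X[l,u])\;\le\sum_{v\in X[l,u]}(v-h)^2\;\le\sum_{v\in X\text{ unmarked}}(v-h)^2\;\le\;e_B.$$
The corresponding offer has size $q+l+u+1\le p$ and price at most $c+e_B\le(1+\delta)^{m-1}e$. ■

### 3.4 Analysis.

**Error.** A price or label is obtained from the errors of the at most $k$ buckets of its histogram by adding them one at a time, rounding up at most once after each addition. It therefore lies between the error of that histogram and $(1+\delta)^k$ times that error. In particular, the error of the answer is at most its price. By Theorem 1, applied to an optimal histogram, this price is at most $1+\epsilon$ times the optimum.

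**Space.** Every error is at most $nR^2$, as we see by taking $h=0$ in (1). Every nonzero error is at least $1/2$, since $(x-h)^2+(y-h)^2\ge1/2$ for distinct integers $x,y$. So the labels of occupied cells lie in $\{0\}\cup[1/2,\,2nR^2]$, which contains
$$L=O(k\log n/\epsilon)$$
grid points. Thus $O(kL)$ cells are occupied, and each holds $O(k)$ numbers.

**Time.** Steps 1 and 2 take $O(k^2)$ time per cell, since each price takes constant time to compute. Only the at most $k$ chosen offers are written out. Each takes $O(k)$ time to copy, and $O(L)$ time to round and file by scanning the grid upward from $1/2$. A round therefore takes $O(k^3L)$ time.

This proves the main theorem of [7].

**Theorem 2** *Let $0<\epsilon\le1$. For univariate streams of $n$ integers of $O(\log n)$ bits, a deterministic one-pass algorithm maintains a $(1+\epsilon)$-approximate solution to ODH for the current prefix. It uses $O(k^3\log n/\epsilon)$ space and $O(k^4\log n/\epsilon)$ time per item. The buckets, their means and the deviants can be reported at any moment in $O(k)$ time.*

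### 3.5 Extension to kDH.

Let a size now be a pair (buckets, deviants), compared coordinatewise and bounded by $(b,k)$. An offer adds $(1,l+u)$ to the size. Take $\delta=1/\lceil2b/\epsilon\rceil$. The arguments above apply with these substitutions, since a histogram now undergoes at most $b$ roundings. There are $O(kb)$ sizes and $O(b\log n/\epsilon)$ labels.

One point needs care: a whole histogram no longer fits in $O(k)$ numbers when $b$ is large. So, besides its tail summary, let a cell hold only its last bucket (endpoints, mean and deviants) and the name of the cell that offered it.

To report the answer, follow these names from the cheapest offer back to the initial cell, and list the buckets found as $B_1,\dots,B_r$ in reverse order of discovery. Some cells on the way may have been overwritten, but their sizes and labels are unchanged. So the buckets found have the total size of the offer, and their errors sum to at most its price.

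The bucket $B_1$ starts at position $1$, and $B_r$ ends at the current position. Overwriting only moves a cell's right endpoint to the right, so each $B_{i+1}$ starts no later than one past the end of $B_i$. Hence every union $B_1\cup\dots\cup B_i$ is a prefix of the stream. Remove from each bucket the positions covered by earlier ones, keep its stored mean as its representative value, and drop it if it becomes empty. The result is a partition of the current prefix, and neither the size nor the squared error has increased.

Each cell now takes $O(k)$ space and $O(k^2)$ time per round, which gives the following.

**Theorem 3** *Under the assumptions of Theorem 2, and for $b,k\ge1$, a $(1+\epsilon)$-approximate solution to kDH can be maintained in one pass with $O(k^2b^2\log n/\epsilon)$ space and $O(k^3b^2\log n/\epsilon)$ time per item.*

## 4 A Faster Algorithm

We return to ODH. Theorem 1 loses a factor $1+\delta$ per bucket, but our choice of $\delta$ allows one such factor per unit of size. A bucket with many deviants can therefore use a coarser grid. Lawler [6] similarly rounds larger knapsack items more coarsely.

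**Algorithm.** Replace step 2 by the following. For each $d=0,\dots,k-1$, cut the positive grid points into *runs* of $d+1$ consecutive points, and let $0$ be a run by itself. For each size $q\le k-d-1$ and each run, consider the occupied cells $(q,c)$ with $c$ in that run. If there are any, select one whose tail $X$ is shortest, and let it make the offers with $l+u=\min(d,|X|)$.

**Correctness.** Theorem 1 now holds with the exponent $p-1$ in place of $m-1$. The same induction gives a cell $(q,c)$ whose tail is a suffix of $B$, with
$$q\le p-d-1,\qquad c\le(1+\delta)^{p-d-1}(e-e_B).$$
The cell selected from its run, for this $d$, has a tail that is no longer, and so is also a suffix of $B$. Its label is at most $(1+\delta)^dc\le(1+\delta)^{p-1}(e-e_B)$. The rest of the proof applies to the selected cell, because it uses only an offer with $l+u=\min(d,|X|)$.

**Analysis.** The error and space bounds of Section 3.4 are unchanged. For each of the at most $k^2$ pairs $(q,d)$, the selection takes $O(L)$ time. It yields $O(1+L/(d+1))$ cells, each making at most $d+1$ offers. Since $L\ge k$, these are $O(L)$ offers. Steps 1 and 3 take $O(k^2L)$ time, and hence so does the whole round.

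**Theorem 4** *Under the assumptions of Theorem 2, its conclusion holds with $O(k^3\log n/\epsilon)$ space and $O(k^3\log n/\epsilon)$ time per item.*

## 5 Concluding Remarks

The proof of Theorem 1 rests on two observations. Overwriting a cell can only shorten its tail, and on a line an item farthest from a given point can be found at one of the two ends. Integrality is used only to count the labels. The second observation is special to one dimension, and we make no claim about the multivariate problem posed in [7].
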